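\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\Df}{\bm{\mathcal{D}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\face}{\trianglelefteq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Which Sheaves Prevent Oversmoothing?\\ A Dichotomy for the Neural Tangent Kernel of Deep ReLU Sheaf Networks}
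\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheaf convolutional networks are a widely studied remedy for oversmoothing.
The case for them rests mainly on linear diffusion, which converges to the space of global sections.
We show that with ReLU or leaky ReLU activations and random initialization, the outcome is decided by a sign condition that cohomology does not detect.
For almost every sheaf on a connected graph with a cycle there are two possibilities.
If the dominant eigenvector of the diffusion operator has constant sign, the neural tangent kernel collapses to rank one exponentially fast in the depth.
Otherwise, for every input of rank at least two, its condition number is eventually below a constant independent of depth and input, so gradient descent fits any labeling at a depth-independent rate.
A random sheaf with $N$ stalk coordinates falls in the first case with probability exactly $2^{1-N}$.
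We also prove two exact criteria that need no genericity.
The normalized Dirichlet energy vanishes precisely when the sheaf has a nonzero nonnegative global section.
For invertible diffusion operators, the deep kernel is well conditioned on all inputs precisely when the operator has no orbit of nontrivial vector sublattices.
Under the latter condition, width logarithmic in the depth already keeps the features well conditioned.
\end{abstract}

\section{Introduction}

Graph convolutional networks (GCNs) learn from relational data by alternating a local averaging step with a learned nonlinear map~\citep{kipf}.
Each layer carries information across one more edge, so tasks with long-range structure call for deep networks.

Depth, however, leads to oversmoothing: the representations of different nodes become indistinguishable~\citep{li}.
\citet{oono} and \citet{cai} proved exponential collapse for ReLU networks with bounded weights, and \citet{dezoort} studied it at random initialization.
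For linear networks, \citet{roth} traced the problem to a collapse in rank, and \citet{chen} found its exact rate.
The collapse also affects optimization.
\citet{huang} showed that the neural tangent kernel~\citep{jacot,du} of a GCN degenerates exponentially with depth.

Sheaf convolutional networks~\citep{hansengebhart} replace averaging by diffusion on a cellular sheaf.
\citet{bodnar} showed that the limit of this diffusion, the space of global sections, can separate classes that graph diffusion cannot.
Recent work refines this picture using index theory~\citep{dong} and representation theory~\citep{donmez}.
Much less is known once activations are placed between the diffusion steps.
\citet{bodnar} proved contraction of the Dirichlet energy for two restricted families of sheaves, and showed that suitable weights can increase it for other sheaves.

\citet{gebhart} proposed to study these networks through their tangent kernel.
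From the kernel of the linear network he argued that well-chosen sheaves counteract oversmoothing, and he left open which sheaves should be used on a given graph.
The linear kernel cannot settle this, because it degenerates with depth whenever the diffusion operator has eigenvalues of different moduli.
To our knowledge, it has remained unknown which sheaves give a nonlinear network that stays trainable as its depth grows.

In this paper we answer that question for ReLU and leaky ReLU networks.
Our main result, Theorem~\ref{thm:dichotomy}, applies to almost every sheaf.
The tangent kernel either collapses to rank one or has a condition number bounded independently of depth, and the signs of one eigenvector determine which.
Two further theorems give necessary and sufficient conditions without any genericity assumption.
Theorem~\ref{thm:sections} characterizes the vanishing of the normalized Dirichlet energy.
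Theorem~\ref{thm:criterion} characterizes bounded conditioning on all inputs, and shows that a structural hypothesis of \citet{oono} is the only obstruction to it.
One consequence is that isomorphic sheaves, with the same cohomology and spectrum, can behave in opposite ways.

\subsection{Notation}
Bold symbols are vectors and matrices.
The expressions $|\vec x|$, $\vec x\ge0$ and $\vec x>0$ are read entrywise, and $\odot$ is the entrywise product.
We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
A positive semidefinite matrix $\mat A\succeq0$ has eigenvalues $\lambda_1(\mat A)\ge\dots\ge\lambda_N(\mat A)$ and condition number $\kappa(\mat A)=\lambda_1/\lambda_N$.
If $\mat A\neq0$, we put $\widehat{\mat A}=\mat A/\tr\mat A$.

\section{Sheaf Neural Networks}

We first recall sheaf Laplacians and fix the architecture.

\subsection{Cellular Sheaves}

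Let $G=(V,E)$ be a finite graph with at least two vertices.
A \emph{cellular sheaf} $\Fc$ of stalk dimension $k$ attaches a copy of $\R^k$ to each vertex and edge, and a $k\times k$ \emph{restriction map} $\mat{\Fc}_{v\face e}$ to each incident pair.
A signal assigns a vector to each vertex, so it is an element of $\R^N$ with $N=k|V|$.
The \emph{sheaf Laplacian}~\citep{hansenghrist} is the symmetric matrix with quadratic form
\[
\vec x^\top\mat L_\Fc\,\vec x=\sum_{e=uv}\|\mat{\Fc}_{u\face e}\vec x_u-\mat{\Fc}_{v\face e}\vec x_v\|^2 .
\]
If $\mat D$ is its block diagonal, the normalized Laplacian with self-loops is
$\tilde{\mat L}_\Fc=(\mat D+\mat I)^{-1/2}\mat L_\Fc(\mat D+\mat I)^{-1/2}$.
This is again a sheaf Laplacian, for rescaled restriction maps.
We write $\mat L$ for whichever of the two is in use, and call the elements of $H^0=\ker\mat L$ \emph{global sections}.

\subsection{Diffusion and Sheaf Convolutional Networks}

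A \emph{diffusion operator} is a matrix $\Df=\mat I-\alpha\mat L$ with $\alpha>0$.
When $k=1$ and both restriction maps of each edge $e$ equal $\sqrt{w_e}$, the operator $\mat I-\tilde{\mat L}_\Fc$ is the GCN operator of \citet{kipf} with edge weights $w_e$.
One may also absorb a fixed $k\times k$ stalk map into $\Df$, as \citet{gebhart} does.
The result need not be symmetric, and Theorem~\ref{thm:criterion} allows this.

Throughout, the activation is
\[
\sigma(t)=at+b|t|,\qquad a\ge b>0,\qquad a^2+b^2=1,
\]
with derivative $\dot\sigma(t)=a+b\sgn t$.
The case $a=b$ is the ReLU $\sqrt2\max\{t,0\}$, and the other cases are the leaky ReLUs.

\begin{definition}
The \emph{sheaf convolutional network} of width $m$ on an input $\mat X\in\R^{N\times d}$ has preactivations
\[
\mat Z_1=\Df\mat X\mat W_1,\qquad \mat Z_{l+1}=m^{-1/2}\,\Df\,\sigma(\mat Z_l)\,\mat W_{l+1},
\]
where $\mat Z_l\in\R^{N\times m}$ and all weights are initialized as independent standard Gaussians.
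The network of depth $L$ outputs one column of $\mat Z_L$.
\end{definition}

\section{Neural Tangent Kernels}

For $\Sig\succeq0$ and $\vec z\sim\mathcal N(\vec0,\Sig)$, put
\[
\Phi(\Sig)=\E[\sigma(\vec z)\sigma(\vec z)^\top],\qquad \dot\Phi(\Sig)=\E[\dot\sigma(\vec z)\dot\sigma(\vec z)^\top].
\]
At infinite width, the covariance $\Sig_l$ and the tangent kernel $\Th_l$ at depth $l$ obey the standard recursion~\citep{du,yang}, with $\Df$ as the aggregation operator:
\begin{equation}\label{eq:recursion}
\begin{gathered}
\Sig_1=\Th_1=\Df\mat X\mat X^\top\Df^\top,\qquad \mat H_l=\Phi(\Sig_l),\\
\Sig_{l+1}=\Df\mat H_l\Df^\top,\qquad
\Th_{l+1}=\Sig_{l+1}+\Df\bigl(\Th_l\odot\dot\Phi(\Sig_l)\bigr)\Df^\top .
\end{gathered}
\end{equation}
Our infinite-width results are statements about this recursion.
We do not use the closed form with entrywise powers given by \citet{gebhart}, which differs from it in general.

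Multiplying $\Df$ by $c\ne0$, or equivalently changing the gain of every layer, multiplies both $\Sig_l$ and $\Th_l$ by $c^{2l}$.
We therefore measure oversmoothing by scale-free quantities.
The most demanding one is the condition number.
If $\kappa(\Sig_l)\le C$, the $N$ feature vectors are linearly independent with a uniform margin.
If $\kappa(\Th_l)\le C$, the same bound holds for the submatrix on any training set.
Kernel gradient descent on the squared loss with step $1/\lambda_1(\Th_l)$ then shrinks the residual by a factor $1-1/C$ at every step, whatever the labels.
All proofs are given in the appendix.

\subsection{Nonnegative Global Sections}

We begin with a common measure of oversmoothing, the normalized Dirichlet energy of the activations, $\mathcal E_l=\tr(\mat L\mat H_l)/\tr\mat H_l$.
Define
\[
\eta=\min\{\vec x^\top\mat L\vec x:\ \vec x\ge0,\ \|\vec x\|=1\},
\]
so that $\eta=0$ exactly when there is a nonzero nonnegative global section.

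\begin{theorem}\label{thm:sections}
Let $\Fc$ be any sheaf and let $\Df=\mat I-\alpha\mat L$ with $\alpha>0$ and $\alpha\|\mat L\|<2$.
For every input there is a global section $\vec s\ge0$ such that $\Sig_l\to\vec s\vec s^\top$.
\begin{enumerate}
\item[(i)] If $\vec p^\top\mat X\neq0$ for some global section $\vec p\ge0$, then $\vec s\ne0$ and $\mathcal E_l\to0$.
\item[(ii)] For every input, $\mathcal E_l\ge b^2\eta$ whenever $\mat H_l\ne0$.
\end{enumerate}
Hence, for almost every input, $\mathcal E_l\to0$ if and only if there is a nonzero nonnegative global section.
\end{theorem}

A linear network keeps the whole projection of its input onto $H^0$.
In case~(i) the nonlinear network keeps a single section, however large $H^0$ may be.
If $\eta>0$, then $\vec s=0$, and what matters is the behavior of the kernels after rescaling.

\subsection{A Criterion for Bounded Conditioning}

A linear subspace $U\subseteq\R^N$ is a \emph{sublattice} if $|\vec x|\in U$ whenever $\vec x\in U$.
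Equivalently, $U$ has a basis of nonnegative vectors with disjoint supports (Lemma~\ref{lem:lattice}).
We call a subspace \emph{nontrivial} if it is neither $0$ nor $\R^N$.

\begin{definition}
An invertible matrix $\Df$ is \emph{lattice-free} if there is no nontrivial subspace $U$ such that $\Df^lU$ is a sublattice for all $l\ge0$.
\end{definition}

Suppose $\Df$ is symmetric positive definite, as it is when $\alpha\|\mat L\|<1$.
By Lemma~\ref{lem:lattice}, the definition then says simply that no nontrivial sublattice is invariant under $\Df$.

\begin{theorem}\label{thm:criterion}
For any invertible $N\times N$ matrix $\Df$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\Df$ is lattice-free.
\item[(b)] For every $\mat X\ne0$, some $\Th_l$ is nonsingular.
\item[(c)] There are constants $l_0$ and $C$ such that $\kappa(\Sig_l)\le C$ and $\kappa(\Th_l)\le C$ for every $\mat X\neq0$ and every $l\ge l_0$.
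\end{enumerate}
\end{theorem}

The mechanism is that the activation increases the rank of a covariance unless its range is a sublattice.
A lattice-free operator thus restores full rank in a bounded number of layers from any starting point.
Errors cannot accumulate over long stretches of the network, so the bound on the features survives when the depth is much larger than the width.
Let
\[
\mat K_1=\Sig_1,\qquad \mat K_{l+1}=m^{-1}\Df\sigma(\mat Z_l)\sigma(\mat Z_l)^\top\Df^\top .
\]
The matrix $\mat K_l$ is the Gram matrix of the features multiplying $\mat W_l$ in the finite network, and it governs the training of that layer when it is the last one.

\begin{proposition}\label{prop:width}
If $\Df$ is lattice-free, there are $l_0,C,c>0$ with the following property.
For all $\mat X\ne0$, all widths $m$ and all depths $L$, with probability at least $1-CLe^{-cm}$ we have $\kappa(\mat K_l)\le C$ for all $l_0\le l\le L$.
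\end{proposition}

The constants above come from compactness.
For the distance from rank one, we also have an explicit bound in which $N$ does not appear.

\begin{proposition}\label{prop:explicit}
Let $\Df$ be symmetric and invertible, scaled so that $\|\Df\|=1$. Put
\[
\varphi=\min\{\|(\Df^2-t\mat I)\vec x\|:\ t\in\R,\ \vec x\ge0,\ \|\vec x\|=1\},
\qquad \varepsilon_l=1-\lambda_1(\widehat{\mat H}_l).
\]
Then for every $\mat X\ne0$ and all $j,T\ge1$,
\[
\frac1T\sum_{l=j+1}^{j+T}\sqrt{\varepsilon_l}\ \ge\ ab\,\varphi^2-\frac{a}{bT}.
\]
\end{proposition}

For ReLU the right side is $\varphi^2/2-1/T$.
If $\Df$ is positive definite and $\varphi=0$, then $\Df$ has a nonnegative eigenvector, and on that input $\varepsilon_l=0$ for all $l$.
So for positive definite $\Df$, some input collapses to rank one if and only if $\varphi=0$.

\subsection{A Dichotomy for Almost Every Sheaf}

An invariant sublattice traps some inputs, but it may repel all the others.
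We now decide the behavior on typical inputs, under a condition that holds almost everywhere.
A symmetric matrix is \emph{irreducible} if no permutation of the coordinates makes it block diagonal with two nonempty blocks.

\begin{definition}
A symmetric matrix is \emph{nondegenerate} if its eigenvalues are nonzero, simple and distinct in absolute value, and each of its spectral projections other than $\mat0$ and $\mat I$ is irreducible.
\end{definition}

In particular, the eigenvectors of a nondegenerate matrix have no zero entries.

\begin{proposition}\label{prop:generic}
Let $G$ be connected, and assume that it has a cycle if $k\ge2$.
Fix $\alpha>0$ and either form of the Laplacian.
Then $\Df=\mat I-\alpha\mat L$ is nondegenerate for Lebesgue-almost every choice of restriction maps.
For $k=1$ and $\mat{\Fc}_{v\face e}=\sqrt{w_e}$, it is nondegenerate for almost every choice of positive edge weights.
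\end{proposition}

\begin{theorem}\label{thm:dichotomy}
Let $\Df$ be nondegenerate.
Let $\vec u$ be a unit eigenvector for its eigenvalue of largest modulus, and let $\gamma<1$ be the ratio of the second largest modulus to the largest.
\begin{enumerate}
\item[(i)] If the entries of $\vec u$ all have the same sign, then for every $\mat X\ne0$,
\[
\frac{\lambda_2(\Sig_l)}{\lambda_1(\Sig_l)}=O(\gamma^{2l}),\qquad
\frac{\lambda_2(\Th_l)}{\lambda_1(\Th_l)}=O(\gamma^{l}).
\]
\item[(ii)] Otherwise there is a constant $C$, depending only on $\Df$ and $\sigma$, such that
\[
\kappa(\Sig_l)\le C\quad\text{and}\quad\kappa(\Th_l)\le C\qquad\text{for all }l\ge l_0(\mat X),
\]
provided that $\mat X$ has rank at least two or $\vec u^\top\mat X\ne0$.
When $\vec u^\top\mat X\ne0$, one can take $l_0(\mat X)=C+C\log(\|\mat X\|_F/\|\vec u^\top\mat X\|)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:signs}
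\begin{enumerate}
\item[(a)] In the setting of Proposition~\ref{prop:generic}, draw the entries of the restriction maps independently from a symmetric density.
Then case~(i) has probability exactly $2^{1-N}$, and case~(ii) has the complementary probability.
The operator is lattice-free with probability exactly $1-N2^{1-N}$.
\item[(b)] On any connected graph, almost every choice of positive edge weights has the following property.
For $\vec y\in\{\pm1\}^V$, let $\mat{\Fc}_{v\face e}=y_v\sqrt{w_e}$ and $\Df=\mat I-\tilde{\mat L}_\Fc$.
Then case~(i) holds if $\vec y$ is constant, and case~(ii) holds for every other $\vec y$.
\end{enumerate}
\end{corollary}

\section{Discussion}

We now compare these results with existing accounts of oversmoothing and describe their limits.

\subsection{Relationship to Graph Convolutional Networks}

The GCN operator has nonnegative entries, so its dominant eigenvector is positive by the Perron--Frobenius theorem.
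The collapse in Theorem~\ref{thm:dichotomy}(i) is therefore the one known for GCNs~\citep{oono,huang,dezoort}, and its proof adapts their use of positivity.
The new content is case~(ii), which shows that for nondegenerate operators this positivity is also necessary for collapse on typical inputs.

\citet{oono} assume an invariant subspace with an orthonormal basis of nonnegative vectors.
Orthogonal nonnegative vectors have disjoint supports, so such a subspace is exactly an invariant sublattice.
Theorem~\ref{thm:criterion} shows that this hypothesis is essential.
For positive definite $\Df$ with no nontrivial subspace of this kind, no direction of the kernel degenerates on any nonzero input.

\subsection{Oversmoothing and Cohomology}

The sheaves in Corollary~\ref{cor:signs}(b) are signed sheaves of the kind proposed for two-class problems by \citet{bodnar} and \citet{gebhart}, with $\vec y$ the labels.
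The corollary confirms that they prevent oversmoothing in the nonlinear network, but the reason is different from the one given by linear diffusion.
All of these sheaves are isometrically isomorphic to the weighted constant sheaf, whose network collapses.
Thus no invariant of isometric isomorphism, such as cohomology or the Laplacian spectrum, can decide whether a ReLU sheaf network oversmooths.
Indeed, any sheaf with $H^0\ne0$ falls under Theorem~\ref{thm:sections}(i) after the signs of suitable stalk coordinates are changed.
The activation singles out an orthant, and the position of the sheaf relative to that orthant matters.

The sign change can also be moved from the sheaf into the activation.
Take a GCN with generic edge weights, and replace $\max\{t,0\}$ by $\min\{t,0\}$ on any nonempty proper set of nodes, even a single node.
By Corollary~\ref{cor:signs}(b), the condition number of its tangent kernel no longer grows with depth.

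\subsection{Relationship to Other Remedies}

With the identity activation, Equation~\ref{eq:recursion} gives the diffusion kernel $\Th_l=l\,\Df^l\mat X\mat X^\top\Df^l$ for symmetric $\Df$.
It collapses for every nondegenerate $\Df$, so the bounded conditioning in case~(ii) requires both the sheaf and the nonlinearity.
In fully connected networks, related effects have been obtained from batch normalization~\citep{daneshmand} and from centered activations~\citep{agarwal}.
For GCNs, \citet{epping} found a phase without oversmoothing by linearizing the covariance recursion at the collapsed state, using saturating activations and large weight variance.
Our proof of case~(ii) also uses the instability of a collapsed state.
Its conclusion is global, holds at every gain, and controls all eigenvalues of the tangent kernel.

\subsection{Influence of the Graph and the Input}

Our condition number bounds are uniform in depth, but they depend on the sheaf and are not explicit.
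Some dependence on size is unavoidable: $\mat H_l\succeq b^2\,\E|\vec z|\,\E|\vec z|^\top$ for $\vec z\sim\mathcal N(\vec0,\Sig_l)$, which gives $\kappa(\mat H_l)\ge2b^2N/\pi$.
Finding the sheaf that minimizes $C$ on a given graph remains open.

Special families, such as orthogonal restriction maps or unweighted graphs with symmetries, may be degenerate.
For them we have the criteria of Theorems~\ref{thm:sections} and~\ref{thm:criterion}, but not the dichotomy.
We have kept the sheaf fixed and have not treated biases or residual connections.
Finally, bounded conditioning concerns the separation of nodes and the speed of training.
We do not claim that the normalized kernel converges in case~(ii), that it retains information about $\mat X$, or that it generalizes well.

\appendix

\section{Preliminary lemmas}

We begin with the effect of one activation.
Part~(d) is the familiar convergence of correlations in a deep ReLU network; see for example \citet{hayou}.

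\begin{lemma}\label{lem:layer}
Let $\Sig\succeq0$ have range $U$, let $\vec z\sim\mathcal N(\vec0,\Sig)$, and put $\Psi(\Sig)=\E[|\vec z||\vec z|^\top]$.
\begin{enumerate}
\item[(a)] $\Phi(\Sig)=a^2\Sig+b^2\Psi(\Sig)\succeq a^2\Sig$.
The map $\Phi$ is continuous and positively homogeneous, preserves the diagonal, and does not decrease any entry.
\item[(b)] The range of $\Phi(\Sig)$ is $U+\operatorname{span}\{|\vec x|:\vec x\in U\}$.
It equals $U$ if and only if $U$ is a sublattice.
\item[(c)] Let $q(\Sig)$ be the probability that $\vec z$ has both a positive and a negative entry.
Then $\Phi(\Sig)\succeq(1-\sqrt{3q(\Sig)})\,\Sig$.
\item[(d)] As $j\to\infty$, the iterates $\Phi^j(\Sig)$ converge to $\vec s\vec s^\top$ with $s_i=\sqrt{\Sig_{ii}}$, uniformly on bounded sets.
\item[(e)] In Equation~\ref{eq:recursion}, $\Th_l\succeq\Sig_l$, and these two matrices have the same range.
\end{enumerate}
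\end{lemma}

\begin{proof}
(a) The cross term $\E[\vec z|\vec z|^\top]$ vanishes because $\vec z$ and $-\vec z$ have the same law.
We have $|z_i||z_j|\ge z_iz_j$, with equality for $i=j$.
Continuity and homogeneity follow on writing $\vec z=\Sig^{1/2}\vec g$ with $\vec g$ standard Gaussian.

(b) By (a), $\vec c\in\ker\Phi(\Sig)$ if and only if $\vec c^\top\vec z=\vec c^\top|\vec z|=0$ almost surely.
The law of $\vec z$ has support $U$, so this means that $\vec c^\top\vec x=\vec c^\top|\vec x|=0$ for all $\vec x\in U$.

(c) Let $A$ be the event defining $q$. Outside $A$ we have $|\vec z|=\pm\vec z$.
By Cauchy--Schwarz and the Gaussian fourth moment,
\[
\vec c^\top\Psi(\Sig)\vec c\ \ge\ \E(\vec c^\top\vec z)^2-\E[(\vec c^\top\vec z)^2\mathbf 1_A]\ \ge\ (1-\sqrt{3q})\,\vec c^\top\Sig\vec c .
\]
Now apply (a).

(d) Rows with zero variance stay zero.
On two coordinates of positive variance, $\Phi$ acts on the correlation $\rho$ by a fixed continuous map $\psi:[-1,1]\to[-1,1]$.
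We have $\psi(1)=1$, and $\psi(\rho)>\rho$ for $\rho<1$, since then $z_iz_j<0$ with positive probability.
The iterates of $\psi$ therefore increase to $1$, and they do so uniformly by Dini's theorem.

(e) The inequality follows inductively from the Schur product theorem.
For the ranges, suppose that $\Th_l$ and $\Sig_l$ both have range $U$, and let $\vec c\in\ker\Phi(\Sig_l)$.
Then $\vec c^\top\sigma(\vec x)=0$ on $U$.
For $\vec z\sim\mathcal N(\vec0,\Sig_l)$, almost surely the only zero coordinates of $\vec z$ are those that vanish on all of $U$.
Differentiating at $\vec z$ in a direction $\vec w\in U$ gives $\vec c^\top(\dot\sigma(\vec z)\odot\vec w)=0$.
Write $\Th_l=\sum_r\vec w_r\vec w_r^\top$ with $\vec w_r\in U$. Then
\[
\vec c^\top\bigl(\Th_l\odot\dot\Phi(\Sig_l)\bigr)\vec c=\sum_r\E\bigl(\vec c^\top(\dot\sigma(\vec z)\odot\vec w_r)\bigr)^2=0 .
\]
So the range of $\Th_l\odot\dot\Phi(\Sig_l)$ lies in that of $\Phi(\Sig_l)$, which completes the induction.
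\end{proof}

When $\Sig$ has positive diagonal, let $\theta_{ij}\in[0,\pi]$ be the arccosine of the correlation of $z_i$ and $z_j$.
The classical identity $\mathbb P(z_iz_j<0)=\theta_{ij}/\pi$ gives
\begin{equation}\label{eq:angles}
\dot\Phi(\Sig)_{ij}=1-\frac{2b^2}{\pi}\theta_{ij},\qquad q(\Sig)\le\frac1\pi\sum_i\theta_{1i}.
\end{equation}

Part~(a) of the next lemma is a standard fact about vector lattices.
Convergence of subspaces means convergence of their orthogonal projections.

\begin{lemma}\label{lem:lattice}
\begin{enumerate}
\item[(a)] A subspace is a sublattice if and only if it has a basis of nonnegative vectors with disjoint supports.
\item[(b)] Let $\Df$ be symmetric and invertible, and suppose $\Df^lU$ is a sublattice for all $l\ge0$.
Then $\Df^{2l}U$ converges to a sublattice $U_\infty$ of the same dimension with $\Df^2U_\infty=U_\infty$.
If $\Df$ is positive definite or nondegenerate, then $\Df U_\infty=U_\infty$.
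\item[(c)] If $\Df$ is nondegenerate, each nontrivial invariant sublattice is a line spanned by a strictly positive eigenvector.
There is at most one such line.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A subspace with such a basis is clearly a sublattice.
Conversely, every subspace is spanned by its nonzero vectors of minimal support, and two of these with the same support are proportional.
A sublattice is closed under positive parts and entrywise minima.
By the first property, a vector of minimal support has constant sign.
By the second, two minimal supports are equal or disjoint.

(b) The \emph{leading part} of a nonzero vector is its component in the eigenspace of $\Df^2$ with the largest eigenvalue for which that component is nonzero.
Filter $U$ by its intersections with the sums of the eigenspaces with eigenvalue at most $\lambda$, and choose a basis adapted to this filtration.
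The leading parts of the basis vectors are linearly independent.
After rescaling, the image of each basis vector under $\Df^{2l}$ converges to its leading part.
So $\Df^{2l}U$ converges to the span $U_\infty$ of the leading parts, which is invariant under $\Df^2$.
A limit of sublattices is a sublattice because $\vec x\mapsto|\vec x|$ is continuous.
In the two special cases, $\Df$ is a polynomial in $\Df^2$.

(c) The orthogonal projection onto a nontrivial invariant subspace is a spectral projection, so it is irreducible.
For a sublattice, (a) shows that this forces a single basis vector with full support.
Two positive vectors cannot be orthogonal, which gives uniqueness.
\end{proof}

For invertible $\Df$, define
\[
\Sc=\{\Sig\succeq0:\tr\Sig=1\},\qquad
\Mc(\Sig)=\frac{\Df\Phi(\Sig)\Df^\top}{\tr(\Df\Phi(\Sig)\Df^\top)} .
\]
On $\Sc$ the denominator is at least $\lambda_N(\Df^\top\Df)>0$.
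Thus $\Mc$ is a continuous map of the compact set $\Sc$ to itself, and $\widehat\Sig_{l+1}=\Mc(\widehat\Sig_l)$.
Let $\Gamma$ be the set of $\Sig\in\Sc$ such that $\Mc^j(\Sig)$ is singular for every $j\ge0$.

\begin{lemma}\label{lem:trapped}
The map $\Mc$ does not decrease rank.
If $\Df$ is lattice-free, then $\Gamma$ is empty.
If $\Df$ is nondegenerate and $\Sig\in\Gamma$, then $\Sig$ has rank one, $\Df$ has a unit eigenvector $\vec p>0$, and $\Mc^j(\Sig)\to\vec p\vec p^\top$.
\end{lemma}

\begin{proof}
Let $U_j$ be the range of $\Mc^j(\Sig)$.
By Lemma~\ref{lem:layer}(b), $U_{j+1}\supseteq\Df U_j$, with equality exactly when $U_j$ is a sublattice.
This proves the first claim.
If $\Sig\in\Gamma$, the dimensions are equal to some $r$ with $0<r<N$ from some index $j_0$ on.
Then $U_{j_0+l}=\Df^lU_{j_0}$ is a sublattice for every $l\ge0$, so $\Df$ is not lattice-free.
If $\Df$ is nondegenerate, Lemma~\ref{lem:lattice}(b,c) shows that $r=1$ and that $U_{j_0+2l}$ converges to the line spanned by $\vec p$.
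Applying $\Df$ gives the same limit for $U_{j_0+2l+1}$.
Finally, a rank-one element of $\Sc$ is the orthogonal projection onto its range.
\end{proof}

We have no uniform bound on $\tr\Th_l/\tr\Sig_l$, so the inequality $\Th_l\succeq\Sig_l$ does not by itself bound $\kappa(\Th_l)$.
The next lemma supplies the bound.

\begin{lemma}\label{lem:ntk}
Let $\Df$ be lattice-free or nondegenerate.
There is an integer $J$ such that for each $c>0$ there is a constant $C$ with the following property.
For every $\mat X\ne0$ and every $l$, if $\lambda_N(\widehat\Sig_j)\ge c$ for $l\le j\le l+J$, then $\kappa(\Th_{l+J+1})\le C$.
\end{lemma}

\begin{proof}
Scale so that $\|\Df\|=1$, and let $\mat Q=\Df\odot\Df$.
By induction on $j$, the support of the diagonal of $\Mc^j(\vec e_i\vec e_i^\top)$ is contained in the support of $\mat Q^j\vec e_i$.
By Lemma~\ref{lem:trapped}, every orbit of $\Mc$ either becomes nonsingular or converges to $\vec p\vec p^\top$ with $\vec p>0$.
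In both cases its diagonal is eventually positive.
Hence there are $J$ and $c_1>0$ such that all entries of $\mat Q^J$ are at least $c_1$.

If $\Sig$ is nonsingular, all sign patterns of $\vec z$ have positive probability.
So $\dot\Phi(\Sig)=a^2\vec1\vec1^\top+b^2\E[\sgn(\vec z)\sgn(\vec z)^\top]$ is positive definite.
By Equation~\ref{eq:angles} and compactness, there is $c_2>0$ such that $\dot\Phi(\Sig)\succeq c_2\mat I$ whenever $\lambda_N(\widehat\Sig)\ge c$.

Let $\vec d_j$ be the diagonal of $\Th_j$.
For $l\le j\le l+J$, the Schur product theorem gives $\Th_j\odot\dot\Phi(\Sig_j)\succeq c_2\diag(\vec d_j)$. Therefore
\[
\Th_{j+1}\succeq c_2\,\Df\diag(\vec d_j)\Df^\top,\qquad\text{and in particular}\qquad \vec d_{j+1}\ge c_2\,\mat Q\vec d_j .
\]
Every entry of $\vec d_{l+J}$ is thus at least $c_1c_2^J\tr\Th_l$, and
\[
\lambda_N(\Th_{l+J+1})\ge c_1c_2^{J+1}\lambda_N(\Df\Df^\top)\tr\Th_l .
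\]
The diagonal entries of $\dot\Phi$ are at most $1$, so $\tr\Th_{j+1}\le\tr\Sig_j+\tr\Th_j\le2\tr\Th_j$.
Hence $\lambda_1(\Th_{l+J+1})\le2^{J+1}\tr\Th_l$, and dividing the two bounds finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sections}}

Let $\mat P$ be the orthogonal projection onto $(H^0)^\perp$, and put $\mu=\|\Df\mat P\|<1$.
Since $\tr\mat H_l=\tr\Sig_l$,
\[
\tr\Sig_l-\tr\Sig_{l+1}=\tr\bigl((\mat I-\Df^2)\mat H_l\bigr)\ge(1-\mu^2)\tr(\mat P\mat H_l)\ge0 .
\]
So the matrices $\Sig_l$ and $\mat H_l$ are bounded, and $\tr(\mat P\mat H_l)\to0$.
As $\mat H_l\succeq0$, it follows that $\mat P\mat H_l\to0$.
Because $\Df-\mat I=(\Df-\mat I)\mat P$, we obtain
\[
\Sig_{l+1}-\Phi(\Sig_l)\to0,\qquad \mat P\Sig_l\to0 .
\]
By uniform continuity of $\Phi$ on bounded sets, $\Sig_{l+j}-\Phi^j(\Sig_l)\to0$ as $l\to\infty$ for each fixed $j$.
Lemma~\ref{lem:layer}(d) then shows that the distance from $\Sig_l$ to the closed set $\{\vec s\vec s^\top:\vec s\ge0\}$ tends to zero.
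Every limit point of $\Sig_l$ is therefore of the form $\vec s\vec s^\top$ with $\vec s\ge0$ and $\vec s\in H^0$.

For a global section $\vec p\ge0$, Lemma~\ref{lem:layer}(a) gives
\begin{equation}\label{eq:monotone}
\vec p^\top\Sig_{l+1}\vec p=\vec p^\top\Phi(\Sig_l)\vec p\ge\vec p^\top\Sig_l\vec p ,
\end{equation}
so this bounded sequence converges.
If $\vec s\vec s^\top$ and $\vec s'\vec s'^\top$ are two limit points as above, the nonnegative numbers $\vec p^\top\vec s$ and $\vec p^\top\vec s'$ must be equal.
Taking $\vec p=\vec s$ and $\vec p=\vec s'$ gives $\|\vec s-\vec s'\|^2=0$.
Hence $\Sig_l$ converges.

In case~(i), Equation~\ref{eq:monotone} gives $(\vec p^\top\vec s)^2\ge\vec p^\top\Sig_1\vec p=\|\vec p^\top\mat X\|^2>0$.
Then $\mat H_l\to\vec s\vec s^\top\ne0$ and $\mat L\vec s=0$, so $\mathcal E_l\to0$.
For~(ii), let $\vec z\sim\mathcal N(\vec0,\Sig_l)$. Then
\[
\tr(\mat L\mat H_l)\ge b^2\,\E\bigl[|\vec z|^\top\mat L|\vec z|\bigr]\ge b^2\eta\,\E\|\vec z\|^2=b^2\eta\tr\mat H_l .
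\]
The last assertion follows because, for fixed $\vec p\ne0$, almost every input has $\vec p^\top\mat X\ne0$. \qed

\section{Proof of Theorem~\ref{thm:criterion}}

\emph{(a) implies (c).}
The sets $\{\Sig\in\Sc:\det\Mc^j(\Sig)=0\}$ are compact.
By Lemma~\ref{lem:trapped} they decrease with $j$ and have empty intersection, so one of them is empty.
By compactness again, there are $T\ge1$ and $c_0>0$ such that
\begin{equation}\label{eq:restore}
\lambda_N(\Mc^T(\Sig))\ge c_0\qquad\text{for all }\Sig\in\Sc .
\end{equation}
For $l>T$ we have $\widehat\Sig_l=\Mc^T(\widehat\Sig_{l-T})$, so $\lambda_N(\widehat\Sig_l)\ge c_0$ and $\kappa(\Sig_l)\le1/c_0$.
Lemma~\ref{lem:ntk} then bounds $\kappa(\Th_l)$ for $l\ge T+J+2$.

\emph{(c) implies (b).} This is immediate.

\emph{(b) implies (a).}
Suppose $U$ is nontrivial and every $\Df^lU$ is a sublattice.
Choose $\mat X\ne0$ with columns in $\Df^{-1}U$.
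By Lemma~\ref{lem:layer}(b) and induction, the range of $\Sig_l$ lies in $\Df^{l-1}U$.
By Lemma~\ref{lem:layer}(e), every $\Th_l$ is singular. \qed

\section{Proof of Proposition~\ref{prop:width}}

Take $T$ and $c_0$ from Equation~\ref{eq:restore}.
By uniform continuity of $\Mc$, there is $\delta>0$ such that any $\mat A_0,\dots,\mat A_T\in\Sc$ with $\|\mat A_{j+1}-\Mc(\mat A_j)\|\le\delta$ for all $j<T$ satisfy $\|\mat A_T-\Mc^T(\mat A_0)\|\le c_0/2$.
For such a sequence, $\lambda_N(\mat A_T)\ge c_0/2$.

The denominator defining $\Mc$ is bounded below on $\Sc$, so there is $\delta'>0$ with the following property.
If $\mat A\in\Sc$ and $\mat H\succeq0$ is entrywise within $\delta'$ of $\Phi(\mat A)$, then $\Df\mat H\Df^\top$ is nonzero and its normalization is within $\delta$ of $\Mc(\mat A)$.

Condition on $\mat W_1,\dots,\mat W_{l-1}$, and suppose $\mat K_l\ne0$.
The columns of $\mat Z_l$ are independent with law $\mathcal N(\vec0,\mat K_l)$.
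So $\sigma(\mat Z_l)\sigma(\mat Z_l)^\top/(m\tr\mat K_l)$ is the mean of $m$ independent copies of $\sigma(\vec z)\sigma(\vec z)^\top$ with $\vec z\sim\mathcal N(\vec0,\widehat{\mat K}_l)$.
We have $|\sigma(z_i)\sigma(z_j)|\le z_i^2+z_j^2$, and all variances are at most $1$, so the entries are uniformly sub-exponential.
By Bernstein's inequality, the mean is entrywise within $\delta'$ of $\Phi(\widehat{\mat K}_l)$ except with probability at most $2N^2e^{-cm}$, where $c>0$ depends only on $\delta'$.

A union bound over the first layer at which this fails shows that, with probability at least $1-2N^2Le^{-cm}$, all of $\mat K_1,\dots,\mat K_L$ are nonzero and $\|\widehat{\mat K}_{l+1}-\Mc(\widehat{\mat K}_l)\|\le\delta$ for $l<L$.
On this event, $\kappa(\mat K_l)\le2/c_0$ for $T<l\le L$. \qed

\section{Proof of Proposition~\ref{prop:explicit}}

Put $\omega_l=\tr(\Df^2\widehat{\mat H}_l)\in(0,1]$, so that $\widehat\Sig_{l+1}=\Df\widehat{\mat H}_l\Df/\omega_l$.
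We show that each diffusion step raises this quantity by a fixed amount, and that the next activation can undo the increase only if its output is far from rank one.

For the diffusion step, expanding the square gives
\begin{equation}\label{eq:gain}
\tr(\Df^2\widehat\Sig_{l+1})=\frac{\tr(\Df^4\widehat{\mat H}_l)}{\omega_l}
=\omega_l+\frac{\tr\bigl((\Df^2-\omega_l\mat I)^2\widehat{\mat H}_l\bigr)}{\omega_l}
\ge\omega_l+b^2\varphi^2 .
\end{equation}
The inequality uses $\widehat{\mat H}_l\succeq b^2\Psi(\widehat\Sig_l)$ and the definition of $\varphi$, applied to $|\vec z|$.

For the activation step, let $\vec x$ and $\vec y$ be unit vectors.
The matrix $\vec y\vec y^\top-\vec x\vec x^\top$ has eigenvalues $\pm(1-(\vec x^\top\vec y)^2)^{1/2}$, and its other eigenvalues are zero.
Since $0\preceq\Df^2\preceq\mat I$, Jensen's inequality gives
\[
\bigl|\tr\bigl(\Df^2(\mat A-\vec x\vec x^\top)\bigr)\bigr|\le(1-\vec x^\top\mat A\vec x)^{1/2}\qquad\text{for all }\mat A\in\Sc .
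\]
Let $\vec x$ be a top unit eigenvector of $\widehat{\mat H}_l$.
Put $\varepsilon'=1-\vec x^\top\widehat\Sig_l\vec x$ and $\varepsilon''=1-\vec x^\top\Psi(\widehat\Sig_l)\vec x$, so that $a^2\varepsilon'+b^2\varepsilon''=\varepsilon_l$.
We have $\Psi(\widehat\Sig_l)\in\Sc$ and $\widehat{\mat H}_l-\widehat\Sig_l=b^2(\Psi(\widehat\Sig_l)-\widehat\Sig_l)$.
By Cauchy--Schwarz,
\[
|\omega_l-\tr(\Df^2\widehat\Sig_l)|\le b^2\bigl(\sqrt{\varepsilon'}+\sqrt{\varepsilon''}\bigr)\le\frac ba\sqrt{\varepsilon_l}.
\]
Together with Equation~\ref{eq:gain}, this yields $\omega_{l+1}-\omega_l\ge b^2\varphi^2-(b/a)\sqrt{\varepsilon_{l+1}}$.
Sum over $j\le l<j+T$ and use $\omega_{j+T}-\omega_j\le1$. \qed

\section{Proof of Proposition~\ref{prop:generic}}

We show that degeneracy is a polynomial condition and then exhibit one nondegenerate example.
\citet{poignard} prove related genericity statements for the eigenvalues and eigenvectors of graph Laplacians.

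\emph{Step 1: a polynomial test.}
Let $\mat M$ be symmetric with eigenvalues $\nu_1,\dots,\nu_N$, and put $\Delta=\prod_{i<j}(\nu_i-\nu_j)$.
For $S\subseteq\{1,\dots,N\}$, the matrix
\[
\mat R_S=\Delta\sum_{i\in S}\prod_{j\ne i}\frac{\mat M-\nu_j\mat I}{\nu_i-\nu_j}
\]
is a polynomial in $\mat M$ and the $\nu_i$.
When the spectrum is simple, it is $\Delta$ times the spectral projection for $S$.
Consider
\[
\prod_i\nu_i\ \prod_{i<j}(\nu_i^2-\nu_j^2)^2\ \prod_{S,I}\ \sum_{i\in I,\,j\notin I}(\mat R_S)_{ij}^2 ,
\]
where $S$ and $I$ range over the nonempty proper subsets of $\{1,\dots,N\}$.
This expression is symmetric in the $\nu_i$, so it is a polynomial $P(\mat M)$ in the entries of $\mat M$.
It is nonzero exactly when $\mat M$ is nondegenerate.

\emph{Step 2: trees.}
We claim that every tree with at least two vertices has positive edge weights for which the graph Laplacian has simple spectrum and all spectral projections other than $\mat0$ and $\mat I$ are irreducible.
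This is clear for a single edge.
Suppose it holds for a Laplacian $\mat M$ on $n\ge2$ vertices, and attach a new leaf $w$ to a vertex $v$ by an edge of weight $\epsilon$.
Call the new Laplacian $\mat M_\epsilon$.

For $\epsilon>0$, the kernel of $\mat M_\epsilon$ consists of the constant vectors.
On their orthogonal complement, $\mat M_0$ has simple spectrum.
Its eigenvectors there are the nonconstant eigenvectors of $\mat M$, extended by zero, together with the unit vector $\vec f$ proportional to $(1,\dots,1,-n)$.
So for small $\epsilon>0$ the spectrum of $\mat M_\epsilon$ is simple, and its nonconstant eigenvectors can be chosen to converge to these vectors as $\epsilon\to0$.

Let $\mat\Pi\ne\mat0,\mat I$ be a spectral projection of $\mat M_\epsilon$.
Replacing $\mat\Pi$ by $\mat I-\mat\Pi$ does not affect irreducibility, so assume $\mat\Pi\vec1=0$.
If $\mat\Pi$ includes the eigenvector near $\vec f$, its row $w$ tends to $f_w\vec f^\top$.
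This row has no zero entry, so $\mat\Pi$ is irreducible for small $\epsilon$.

Otherwise, the block of $\mat\Pi$ on the old vertices tends to a spectral projection of $\mat M$ other than $\mat0$ and $\mat I$, and so is irreducible for small $\epsilon$.
Each unit eigenvector $\vec x$ included in $\mat\Pi$, with eigenvalue $\nu$, satisfies $\epsilon(x_w-x_v)=\nu x_w$.
For small $\epsilon$ we have $\nu>\epsilon$ and $x_v\ne0$, so
\[
x_wx_v=-\frac{\epsilon x_v^2}{\nu-\epsilon}<0 .
\]
Summing over these eigenvectors gives $\mat\Pi_{wv}<0$, so $\mat\Pi$ is again irreducible.
There are finitely many projections, so the claim follows by induction.

\emph{Step 3: sheaves.}
Choose a spanning tree of $G$, and take $k$ disjoint copies of it on $V\times\{1,\dots,k\}$.
If $k\ge2$, choose also an edge $e_0=uv$ of $G$ outside the spanning tree, and join $(u,i)$ to $(v,i+1)$ for $1\le i<k$.
The result is a tree on the $N$ coordinates.
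Weight it as in Step 2, and call its Laplacian $\mat M$.

At most $k$ edges of this tree lie over any edge $e$ of $G$, so we can assign them distinct rows of the restriction maps of $e$.
For a tree edge of weight $\beta$ joining $(u',i)$ to $(v',j)$, set the assigned rows of $\mat{\Fc}_{u'\face e}$ and $\mat{\Fc}_{v'\face e}$ to $\sqrt\beta\,\vec e_i^\top$ and $\sqrt\beta\,\vec e_j^\top$.
Set all other rows to zero. Then $\mat L_\Fc=\mat M$.

Now multiply all restriction maps by $t$.
For either form of the Laplacian, $t^{-2}\mat L\to\mat M$ as $t\to0$.
The property in Step 2 is open among symmetric matrices, and $\Df=\mat I-\alpha\mat L$ is positive definite for small $t$.
Hence $\Df$ is nondegenerate for small $t>0$.
The function $P(\Df)$ is real analytic in the entries of the restriction maps and is not identically zero, so its zero set has measure zero.
For $k=1$, our example has equal restriction maps at the two ends of each edge.
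The same argument on the linear space of such sheaves proves the statement about edge weights. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}

Scale so that $\|\Df\|=1$. Then $\Df\vec u=\pm\vec u$.

\emph{Case (i).}
We may take $\vec u>0$. Let $\mat P=\mat I-\vec u\vec u^\top$.
By Lemma~\ref{lem:layer}(a), $\vec u^\top\mat H_l\vec u\ge\vec u^\top\Sig_l\vec u$ and $\tr\mat H_l=\tr\Sig_l$. Therefore
\[
\vec u^\top\Sig_{l+1}\vec u\ge\vec u^\top\Sig_l\vec u,\qquad
\tr(\mat P\Sig_{l+1})\le\gamma^2\tr(\mat P\mat H_l)\le\gamma^2\tr(\mat P\Sig_l).
\]
Moreover, $h_0:=\vec u^\top\Sig_2\vec u\ge b^2\vec u^\top\Psi(\Sig_1)\vec u>0$.
Every $\mat A\succeq0$ satisfies $\lambda_1(\mat A)\ge\vec u^\top\mat A\vec u$ and $\lambda_2(\mat A)\le\tr(\mat P\mat A)$.
This proves the estimate for $\Sig_l$.

For $l\ge2$ and $\vec z\sim\mathcal N(\vec0,\Sig_l)$, write $z_i=u_i\,\vec u^\top\vec z+(\mat P\vec z)_i$.
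The first term has $L^2$ norm at least $u_i\sqrt{h_0}$, and the second has $L^2$ norm $O(\gamma^l)$.
So all the angles $\theta_{ij}$ are $O(\gamma^l)$.
Also $\tr\Th_{l+1}\le\tr\Th_l+\tr\Sig_1$, which gives $\tr\Th_l=O(l)$.
By Equation~\ref{eq:angles},
\[
\Th_{l+1}=\Df\Th_l\Df+\Sig_{l+1}+O(l\gamma^l).
\]
It follows that $\vec u^\top\Th_l\vec u\ge h_0l-O(1)$ and $\tr(\mat P\Th_{l+1})\le\gamma^2\tr(\mat P\Th_l)+O(l\gamma^l)$.
The second inequality gives $\tr(\mat P\Th_l)=O(l\gamma^l)$, which proves the estimate for $\Th_l$.

\emph{Case (ii).}
The operator may have a positive eigenvector that is not dominant, and we must rule out ever closer returns to the corresponding rank-one state.
We use $h(\Sig)=\vec u^\top\Sig\vec u$ as an average Lyapunov function, an idea from the theory of permanence in population dynamics~\citep{hutson}.
On $\Sc$ we have $\lambda_N(\Sig)\le h(\Sig)\le1$.

\emph{Step 1: one layer.}
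The only unit vectors with $\|\Df\vec x\|=1$ are $\pm\vec u$, and neither is nonnegative.
So $\mu=\max\{\|\Df\vec x\|^2:\vec x\ge0,\ \|\vec x\|=1\}$ is less than $1$.
For all $\Sig\in\Sc$,
\[
\tr(\Df\Phi(\Sig)\Df)=a^2\E\|\Df\vec z\|^2+b^2\E\bigl\|\Df|\vec z|\bigr\|^2\le a^2+b^2\mu=:r<1 .
\]
Put $\tau=a^2\lambda_N(\Df^2)\in(0,1)$. Parts (a) and (c) of Lemma~\ref{lem:layer} give
\begin{equation}\label{eq:onelayer}
\lambda_N(\Mc(\Sig))\ge\tau\lambda_N(\Sig),\qquad
h(\Mc(\Sig))\ge\max\Bigl\{a^2,\ \frac{1-\sqrt{3q(\Sig)}}{r}\Bigr\}\,h(\Sig).
\end{equation}
Suppose $\Df$ has a unit eigenvector $\vec p>0$.
By Equation~\ref{eq:angles}, $q(\Sig)\to0$ as $\Sig\to\vec p\vec p^\top$.
Hence $\vec p\vec p^\top$ has an open neighborhood $\mathcal V$ in $\Sc$ on which $h(\Mc(\Sig))\ge r^{-1/2}h(\Sig)$.

\emph{Step 2: a finite cover.}
We claim that each $\Sig\in\Sc$ has an open neighborhood $\mathcal U$ and an integer $t\ge1$ such that one of the following holds:
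\begin{enumerate}
\item[(I)] $\lambda_N(\Mc^t(\Sig'))$ is bounded below by a positive constant for $\Sig'\in\mathcal U$;
\item[(II)] $h(\Mc^t(\Sig'))\ge2h(\Sig')$ for all $\Sig'\in\mathcal U$.
\end{enumerate}
If $\Sig\notin\Gamma$, then $\Mc^t(\Sig)$ is nonsingular for some $t\ge1$, and (I) follows by continuity.
If $\Sig\in\Gamma$, Lemma~\ref{lem:trapped} shows that $\vec p$ exists and that $\Mc^j(\Sig)\in\mathcal V$ for all $j$ from some $j_0$ on.
Choose $t>j_0$ with $a^{2j_0}r^{-(t-j_0)/2}\ge2$.
Let $\mathcal U$ be the open set of $\Sig'$ such that $\Mc^j(\Sig')\in\mathcal V$ for $j_0\le j<t$.
Step 1 gives (II).

By compactness, finitely many such neighborhoods cover $\Sc$.
Let $T$ be the largest of their integers $t$, and let $c\in(0,1)$ be a common lower bound for those of type~(I).
These constants do not depend on the input.

\emph{Step 3: following an orbit.}
Suppose $h_1=h(\widehat\Sig_1)>0$.
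Cut the sequence $\widehat\Sig_1,\widehat\Sig_2,\dots$ into consecutive segments as follows.
At the start of each segment, choose a member of the cover containing the current matrix, and advance by its integer $t$.

A segment of type~(II) at least doubles $h$, and $h\le1$.
So a segment of type~(I) ends at or before layer $l_1=1+T(1+\log_2(1/h_1))$.
At the end of any segment of type~(I) we have $h\ge\lambda_N\ge c$.
By the same doubling argument, the next segment of type~(I) ends within $T'=T(1+\log_2(1/c))$ further layers.
Between these times we use the first inequality in Equation~\ref{eq:onelayer}, and obtain
\[
\lambda_N(\widehat\Sig_l)\ge c\,\tau^{T'}\qquad\text{for all }l\ge l_1 .
\]
This bounds $\kappa(\Sig_l)$ for $l\ge l_1$.
Lemma~\ref{lem:ntk} then bounds $\kappa(\Th_l)$ for $l\ge l_1+J+1$.
Both bounds are independent of the input.

Since $h_1=\|\vec u^\top\mat X\|^2/\|\Df\mat X\|_F^2\ge\|\vec u^\top\mat X\|^2/\|\mat X\|_F^2$, this proves the theorem when $\vec u^\top\mat X\ne0$, with the stated $l_0(\mat X)$.
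If $\mat X$ has rank at least two, then $\widehat\Sig_1\notin\Gamma$ by Lemma~\ref{lem:trapped}.
Some $\widehat\Sig_j$ is then nonsingular, so $h(\widehat\Sig_j)>0$, and we start Step 3 from that layer. \qed

\section{Proof of Corollary~\ref{cor:signs}}

Let $\mat Y$ be a diagonal $N\times N$ matrix of signs, with blocks $\mat Y_v$.
Replacing each $\mat{\Fc}_{v\face e}$ by $\mat{\Fc}_{v\face e}\mat Y_v$ replaces $\Df$ by $\mat Y\Df\mat Y$, for either form of the Laplacian.
This preserves nondegeneracy and multiplies each eigenvector by $\mat Y$.

Let $\Df$ be nondegenerate.
Its eigenvectors have no zero entries, so each of the $N$ eigenvectors acquires constant sign for exactly two of the $2^N$ choices of $\mat Y$.
These $N$ pairs are disjoint, because the eigenvectors are orthogonal.
Thus case~(i) holds for exactly two choices.
By Lemma~\ref{lem:lattice}, a nondegenerate matrix is lattice-free if and only if it has no positive eigenvector.
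So $\mat Y\Df\mat Y$ is lattice-free for exactly $2^N-2N$ choices.

In (a), the operator is almost surely nondegenerate by Proposition~\ref{prop:generic}, and its law is invariant under conjugation by each $\mat Y$.
Averaging over $\mat Y$ gives the stated probabilities.

In (b), the operator for $\vec y=\vec1$ is nondegenerate for almost all weights, again by Proposition~\ref{prop:generic}.
It is nonnegative and irreducible with positive diagonal, so its dominant eigenvector $\vec u$ may be taken positive.
For general $\vec y$ the dominant eigenvector is $\vec y\odot\vec u$, which has constant sign exactly when $\vec y$ is constant. \qed

\end{document}
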